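# Empirical Wasserstein Barycenters Overfit in Quasi-Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the Wasserstein-2 barycenter of a population of probability measures on the unit ball of $\mathbb R^d$ from $n$ independent draws. Stochastic mirror descent reaches any fixed excess risk with $O(d)$ draws, while the general guarantee for the empirical barycenter requires $e^{O(d)}$. We show that the empirical barycenter can indeed overfit severely. For every large $n$ we construct a population of smooth positive densities in dimension $(\log n)^{O(\log\log n\,\log\log\log n)}$ whose unique empirical barycenter has, with high probability, excess risk above an absolute constant. Its sample complexity is therefore at least $\exp(\exp(c\sqrt{\log d/\log\log d}))$, which exceeds every quasi-polynomial in $d$. No such population exists in dimension $o(\log n)$, so this determines the dimension at which overfitting begins up to a quasi-polynomial. The main ingredient is a recursive construction of short random affine maps whose value is exactly uniform on an arbitrary prescribed set of inputs and far from uniform on all others.

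## 1 INTRODUCTION

Wasserstein barycenters (Agueh and Carlier, 2011) are a standard way to average data points that are themselves distributions, such as images, documents and point clouds. When the data are drawn from a population, the usual estimate of the population barycenter is the barycenter of the sample. This is empirical risk minimization for the squared Wasserstein loss.

The estimator is consistent (Le Gouic and Loubes, 2017), but its general finite-sample guarantees rest on metric entropy and suffer from the curse of dimensionality (Ahidar-Coutrix et al., 2020; Chewi et al., 2024, Section 8.2). Dimension-free rates hold when the transport maps from the population barycenter are very regular (Le Gouic et al., 2023). In a Hilbert space, large metric entropy does not harm the sample mean. One may therefore ask whether the empirical barycenter also has a mild dependence on dimension without any regularity assumption.

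We show that it does not. Section 1.1 fixes notation, and Sections 1.2 and 1.3 describe our contributions and earlier work. Sections 2 and 3 develop the combinatorial construction, and Section 4 applies it to barycenters. All proofs are in the Appendix.

### 1.1 Notation and Background

**Notation:** $\Omega$ is the closed unit ball of $\mathbb R^d$, and $\mathcal P(\Omega)$ is the set of probability measures on it. Total variation distance is written $TV$, and $U$ is the uniform law on the finite set at hand. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

Let $W_2^2(\mu,\nu)=\min\mathbb E\|X-Y\|^2$, the minimum being over couplings of $\mu$ and $\nu$. For a probability measure $P$ on $\mathcal P(\Omega)$, define the *risk* and *excess risk*
$$F_P(\mu)=\int W_2^2(\mu,\nu)\,dP(\nu),\qquad \mathcal E_P(\mu)=F_P(\mu)-\min F_P .$$
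A minimizer $\mu_P$ of $F_P$ is a *population barycenter*. Given independent $\nu_1,\dots,\nu_n\sim P$, an *empirical barycenter* $\hat\mu_n$ minimizes $\frac1n\sum_iW_2^2(\cdot,\nu_i)$, with no restriction on its support.

Two standard upper bounds frame our result. On $\mathcal P(\Omega)$, the loss $W_2^2(\cdot,\nu)$ is convex and $4$-Lipschitz for $W_1$, hence also for $W_2$.

- The space $\mathcal P(\Omega)$ has a $W_1$-net of radius $\epsilon$ and size at most $\exp((C/\epsilon)^{d+1})$. By Hoeffding's inequality, $\hat\mu_n$ reaches any fixed excess risk with $e^{O(d)}$ draws.
- Stochastic mirror descent over histograms needs a number of draws logarithmic in the number of bins (Dvinskikh, 2021, Theorem 3.1). Run on a net of $\Omega$, it reaches any fixed excess risk with $O(d)$ draws.

### 1.2 Main Contributions

#### 1.2.1 Sample Complexity of the Empirical Barycenter

Theorem 4.1 shows that $\mathcal E_P(\hat\mu_n)$ can exceed an absolute constant with high probability whenever
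$$d\ \ge\ \exp\big(C(\log\log n)^2\log\log\log n\big).$$
The measures have smooth positive densities, so the empirical barycenter is unique and no choice among minimizers is involved. This excludes every distribution-free bound of the form $C\exp((\log d)^A)\,n^{-\alpha}$ with $A,\alpha>0$. It even excludes $Cd^A\exp(-(\log\log n)^3)$.

#### 1.2.2 Random Affine Maps with Prescribed Uniformity

Theorem 2.1 encodes any Boolean function on $k$ bits in a random affine map with only $k^{O(\log k\log\log k)}$ output bits. The value of the function at $x$ determines whether the output at $x$ is uniform. The new analytic step is Proposition 2.6, which amplifies a small gap between fractional moments while keeping the resulting densities light-tailed. The tail control is what allows the step to be iterated $\log k$ times at quasi-polynomial cost.

### 1.3 Related Work

Le Gouic et al. (2023) prove a dimension-free $1/n$ rate for $W_2^2(\hat\mu_n,\mu_P)$. They assume that the transport potentials are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. Carlier et al. (2024) obtain $\mathbb EW_2(\hat\mu_n,\mu_P)\lesssim n^{-1/30}$, with a constant depending on the dimension, the density bounds and the supports. Dvinskikh (2021) compares stochastic approximation with penalized empirical minimization for histograms, the penalty serving to avoid a generic bound that is linear in the number of bins. These works give upper bounds, and we know of no published lower bound separating the empirical barycenter from regularized estimators.

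Empirical risk minimization can fail in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016). In those examples the loss is designed for the purpose, whereas ours is fixed. Briët et al. (2019) connect failures of uniform convergence with locally decodable codes.

Several of our tools come from information-theoretic cryptography. Splitting a polynomial into two parts of half the degree is due to Babai et al. (2003), and Beimel et al. (2005) use it for private information retrieval. Hiding a bit $\sigma$ in a random shift $w+\sigma x$ appears in Liu et al. (2017). Amplification by repetition and hashing follows Goldreich et al. (1999). Proposition 3.1 uses a randomized encoding in the sense of Ishai and Kushilevitz (2000), and Proposition 3.2 uses a private simultaneous messages protocol in the manner of Feige et al. (1994).

## 2 RANDOM AFFINE MAPS WITH PRESCRIBED UNIFORMITY

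**Theorem 2.1.** *For every $k\ge4$ there is $s\le\exp(C(\log k)^2\log\log k)$ with the following property. For every $Q:\mathbb F_2^k\to\mathbb F_2$ there is a random affine map $A:\mathbb F_2^k\to\mathbb F_2^s$ such that, for all $x$:*

- *if $Q(x)=0$, then $A(x)$ is exactly uniform;*
- *if $Q(x)=1$, then $TV(A(x),U)\ge1/2$.*

Every $Q$ is a polynomial of degree at most $k$, and we argue by recursion on the degree. The recursion tracks only the distribution of the density of $A(x)$.

**Definition 2.2.** The *profile* of a law $\pi$ on $\mathbb F_2^s$ is the distribution of $2^s\pi(u)$ for uniform $u$. A *scheme* of degree $\Delta$, length $s$ and profiles $(Z_0,Z_1)$ assigns to every polynomial $Q$ on $\mathbb F_2^k$ of degree at most $\Delta$ a random affine map $A_Q:\mathbb F_2^k\to\mathbb F_2^s$, such that $A_Q(x)$ has profile $Z_{Q(x)}$ for every $x$.

We identify profiles with nonnegative random variables of mean one. The uniform law has profile $1$.

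**Lemma 2.3.** *A scheme of degree $\Delta$, length $s$ and profiles $(Z_0,Z_1)$ yields each of the following.*

1. *(Product) A scheme of degree $\Delta$ and length $ms$ whose profiles are products of $m$ independent copies of $Z_b$.*
2. *(Dilution) For real $K\ge1$, a scheme of degree $\Delta$ and length $s$ with profiles $1+(Z_b-1)/K$.*
3. *(Doubling) A scheme of degree $2\Delta+1$ and length $k+1+2s$ with profiles*
$$Y_b=\tfrac12\big(Z_a+\tilde Z_{a+b+1}\big).\tag{1}$$
*Here $a$ is a uniform bit and, given $a$, the two summands are independent and have the indicated profiles.*

Doubling makes the two profiles harder to distinguish. For instance, $Y_0$ and $Y_1$ have equal second moments. Their fractional moments still differ. Throughout, let
$$p=2-\theta,\quad 0<\theta\le\tfrac12,\qquad h(Z)=1-\mathbb E\sqrt Z .$$

**Proposition 2.4.** *For every $\delta>0$ there are $\gamma,\eta_0>0$, independent of $\theta$, with the following property. If $h(Z_1)\ge\delta$, $h(Z_0)\le\eta_0$ and $\mathbb EZ_0^p,\mathbb EZ_1^p\le9$, then the profiles (1) satisfy $\log(\mathbb EY_1^p/\mathbb EY_0^p)\ge\gamma\theta$.*

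To restore the hypotheses of Proposition 2.4 after a doubling, we need to control upper tails.

**Definition 2.5.** A profile $Z$ is *$\epsilon$-tame* if, on some probability space, $Z=Z'+Z''$ with $Z',Z''\ge0$, $\|Z'\|_3\le2$ and $\|Z''\|_p\le\epsilon$.

**Proposition 2.6.** *There is an absolute $\delta\in(0,1/4)$ such that, for every $\gamma\in(0,1)$, there are $c_1,C_1>0$ depending only on $\gamma$ with the following property. Let $\theta\le c_1$, let $m\ge C_1/\theta$ be an integer, and let $16me^{\theta m}\epsilon\le1$. Let $Y_0,Y_1$ be profiles such that $Y_1$ is $\epsilon$-tame and*
$$g:=\log(\mathbb EY_1^p/\mathbb EY_0^p)\ge\gamma\theta .$$
*Then there are $K\ge1$ and an integer $M\le e^{C_1m}$ such that the profiles*
$$Z_b=\prod_{i=1}^M\Big(1+\frac{\prod_{j=1}^mY_{b,ij}-1}{K}\Big),$$
*built from independent copies $Y_{b,ij}$ of $Y_b$, satisfy:*

- *$\mathbb EZ_0^p\le1+e^{-gm/2}$;*
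- *$h(Z_1)\ge\delta$;*
- *$Z_1$ is $(16me^{\theta m}\epsilon+e^{-c_1m})$-tame.*

We outline how these statements give Theorem 2.1. We perform $L\approx\log_2k$ doublings, each followed by two applications of Proposition 2.6 with $\theta\asymp1/m$. Each round multiplies the tail error by $O(m^2)$ and adds an error exponentially small in $m$. Thus $m\asymp L\log L$ suffices, and the final length is $e^{O(mL)}$. Hashing then makes the distance from uniformity exponentially small in $k$ on the zeros of $Q$, and a mixture removes it altogether.

## 3 MARGINAL CONSTRAINTS THAT DO NOT GENERALIZE

From now on $N=2^k$. We first express Theorem 2.1 through marginals of a binary vector, strengthening total variation to Hamming transport distance.

**Proposition 3.1.** *There are an index set $I$ of size $72sk^2$, subsets $J_x\subset I$ and laws $\rho_x$ on $\mathbb F_2^{J_x}$, for $x\in\mathbb F_2^k$, with the following property. For every $Q:\mathbb F_2^k\to\mathbb F_2$ there is a law $\mu_Q$ on $\mathbb F_2^I$ such that, for $X\sim\mu_Q$:*

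1. *every coordinate of $X$ is uniform;*
2. *if $Q(x)=0$, then $X_{J_x}\sim\rho_x$;*
3. *if $Q(x)=1$, then every coupling of $X_{J_x}$ with $\rho_x$ has expected Hamming distance at least $|I|/64$.*

A *constraint* is a set of variables together with a prescribed joint law for them. For $S\subset\mathbb F_2^k$, let $Q_S$ be the indicator of the complement of $S$. Then $\mu_{Q_S}$ satisfies the constraints $(J_x,\rho_x)$ for $x\in S$ and violates all the others. However, the law $\mu_0$, corresponding to $Q\equiv0$, satisfies every constraint. The next result adds auxiliary variables that allow a single fixed objective to select $\mu_{Q_S}$, whatever $S$ is.

**Proposition 3.2.** *There are at most $C|I|$ finite-valued variables, including $(X_i)_{i\in I}$ and two variables $b_1,b_2\in\mathbb Z_{2N}$, and constraints indexed by $\mathbb F_2^k\sqcup\mathcal G$ with $|\mathcal G|\le C|I|$, such that the following hold.*

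1. *Among the $X_i$, constraint $x$ involves exactly $X_{J_x}$, with marginal $\rho_x$. Every variable occurs in a constraint of $\mathcal G$. The variables $b_1,b_2$ occur in distinct constraints $g_1,g_2\in\mathcal G$, respectively.*
2. *For every $S$, some joint law satisfies the constraints $S\cup\mathcal G$ and has $X\sim\mu_{Q_S}$ and $b_1-b_2=|S|$ almost surely.*
3. *Under any joint law satisfying the constraints $S\cup\mathcal G$, almost surely $b_1-b_2\in\{|S|,\dots,N\}$. If $b_1-b_2=|S|$ almost surely, then $X\sim\mu_{Q_S}$.*

## 4 SAMPLE COMPLEXITY OF THE EMPIRICAL BARYCENTER

**Theorem 4.1.** *There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$ and*
$$d\ge\exp\big(C_0(\log\log n)^2\log\log\log n\big).$$
*There is a population $P$, supported on finitely many measures with smooth positive densities on $\Omega$, such that $\mu_P$ and $\hat\mu_n$ are unique and, with probability at least $1-1/n$,*
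$$\mathcal E_P(\hat\mu_n)\ge2^{-20},\qquad W_2(\hat\mu_n,\mu_P)\ge2^{-22}.$$

We sketch the argument of Appendix D. Each constraint of Proposition 3.2 becomes a measure on a coordinate subspace. Computing a barycenter of such measures amounts to finding a joint law that satisfies the corresponding constraints. Two additional coordinates of very small scale make the barycenter minimize $b_1-b_2$. It therefore selects $\mu_{Q_S}$, where $S$ is the set of sampled constraints, and it incurs a constant average loss on the unsampled ones.

Solving the condition on $d$ for $n$ gives the following.

**Corollary 4.2.** *There is an absolute $c>0$ such that, for all large $d$, the conclusion of Theorem 4.1 holds for every*
$$n_0\le n\le\exp\Big(\exp\big(c\sqrt{\log d/\log\log d}\,\big)\Big).$$

The population depends on $n$, as do the bounds on its densities. The theorem is thus consistent with the rate of Carlier et al. (2024), and it makes no claim about asymptotics for a fixed population.

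## 5 CONCLUSIONS AND OPEN PROBLEMS

At a small fixed accuracy, the least dimension in which the empirical barycenter of $n$ measures can fail lies between $c\log n$ and $(\log n)^{O(\log\log n\,\log\log\log n)}$. Mirror descent, by comparison, succeeds up to dimension $cn$. Our lower bound falls short of the exponential upper bound on the sample complexity. It remains open (a) whether a lower bound $\exp(d^c)$ holds, which would follow from Theorem 2.1 with $s$ polynomial in $k$, and (b) whether the worst-case exponent of $n$ in fixed dimension tends to zero as $d$ grows.

## A BACKGROUND

### A.1 Background on Profiles

Write $\phi_q(t)=\min(t^2,t^q)$. Uniformly over $u\ge-1$, $p\in[3/2,2]$ and $\lambda\in[1,2]$,
$$1+\tfrac u2-\sqrt{1+u}\ \asymp\ e^{-\lambda u}-1+\lambda u\ \asymp\ \phi_1(|u|),\qquad(1+u)^p-1-pu\ \asymp\ \phi_p(|u|).\tag{2}$$
Indeed, each function is continuous, positive away from $0$, of order $u^2$ at $0$, and of the stated order at infinity.

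For a profile $Z$, Hölder's inequality gives $\mathbb EZ^p\ge(\mathbb E\sqrt Z)^{-2(p-1)}$. Together with (2), this yields
$$\mathbb EZ^p\ge\frac1{1-h(Z)},\qquad\mathbb E[Z^p;Z>2]\le C(\mathbb EZ^p-1).\tag{3}$$

**Lemma A.1** (Leftover hash lemma; Håstad et al., 1999). *Let $B$ be a random binary vector whose atoms have mass at most $\beta$, and let $H$ be an independent uniformly random linear map into $\mathbb F_2^\ell$. Then $TV((H,HB),U)\le\frac12\sqrt{2^\ell\beta}$.*

### A.2 Background on Barycenters

**Lemma A.2** (Agueh and Carlier, 2011). *Let $\nu_a\in\mathcal P(\Omega)$ be finitely many measures with positive weights $\lambda_a$ summing to one. Every minimizer of $\sum_a\lambda_aW_2^2(\cdot,\nu_a)$ is the law of $\bar Y=\sum_a\lambda_aY_a$ under some coupling $(Y_a)$ of the $\nu_a$ that minimizes*
$$\sum_{a<a'}\lambda_a\lambda_{a'}\,\mathbb E\|Y_a-Y_{a'}\|^2.\tag{4}$$
*If some $\nu_a$ has a density, the minimizer is unique.*

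The first assertion needs no density. Glue optimal couplings between $T\sim\mu$ and each $Y_a\sim\nu_a$. Then $\sum_a\lambda_aW_2^2(\mu,\nu_a)$ equals (4) plus $\mathbb E\|T-\bar Y\|^2$. Conversely, for any coupling, the law of $\bar Y$ has objective at most (4).

## B PROOFS FOR SECTION 2

### B.1 Proof of Lemma 2.3

For the product, concatenate $m$ independent copies of $A_Q$. For the dilution, use $A_Q$ with probability $1/K$ and a uniformly random constant map otherwise.

For the doubling, let $\deg Q\le2\Delta+1$. Every monomial of $Q(y+y')+1$ has degree at most $\Delta$ in $y'$ or in $y$. Hence
$$Q(y+y')+1=Q_0(y,y')+Q_1(y,y'),$$
where $Q_0$ has degree at most $\Delta$ in $y'$ and $Q_1$ has degree at most $\Delta$ in $y$.

Draw $\sigma,e\in\mathbb F_2$, $w\in\mathbb F_2^k$ and $z\in\mathbb F_2^s$ uniformly and independently. Then draw $B$ from the given scheme, for the polynomial $Q_0(w,\cdot)+e$ if $\sigma=0$ and for $Q_1(\cdot,w)+e$ if $\sigma=1$. The new affine map is
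$$x\mapsto\big(w+\sigma x,\ e,\ z,\ B(w+x)+\sigma z\big).$$

Fix $x$, and put $y=w+\sigma x$ and $y'=y+x$. The tuple $(y,e,z,\sigma)$ is uniform.

- If $\sigma=0$, then $B$ is evaluated at $y'$, where its polynomial takes the value $a:=Q_0(y,y')+e$.
- If $\sigma=1$, then $B$ is evaluated at $y$, where its polynomial takes the value $Q_1(y,y')+e=a+Q(x)+1$.

The density of the output at $(y,e,z,u)$, relative to $U$, is therefore $\frac12(f_0(u)+f_1(u+z))$. Here $f_0,f_1$ are densities determined by $(y,e)$, with profiles $Z_a$ and $Z_{a+Q(x)+1}$. For uniform $(y,e,z,u)$, the bit $a$ is uniform, and $u$ and $u+z$ are independent and uniform given $(y,e)$. This proves (1). ∎

### B.2 Proof of Proposition 2.4

For $y\ge0$,
$$y^p=c_p\int_0^\infty(e^{-\lambda y}-1+\lambda y)\frac{d\lambda}{\lambda^{1+p}},\qquad c_p=\frac{p(p-1)}{\Gamma(\theta)}\ge\frac{3\theta}4 .$$
Let $\mathcal L_b(\lambda)=\mathbb Ee^{-\lambda Z_b}$. The variables $2Y_1$ and $2Y_0$ have equal means, and their Laplace transforms are $(\mathcal L_0^2+\mathcal L_1^2)/2$ and $\mathcal L_0\mathcal L_1$. By Tonelli's theorem,
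$$2^p(\mathbb EY_1^p-\mathbb EY_0^p)=\frac{c_p}2\int_0^\infty(\mathcal L_1-\mathcal L_0)^2\frac{d\lambda}{\lambda^{1+p}} .$$
By (2), $\mathcal L_b(\lambda)-e^{-\lambda}\asymp h(Z_b)$ on $[1,2]$. If $\eta_0$ is a small multiple of $\delta$, then $\mathcal L_1-\mathcal L_0\ge c\delta$ on this interval. Hence $\mathbb EY_1^p-\mathbb EY_0^p\ge c\delta^2\theta$. The claim follows from $\mathbb EY_1^p\le9$ and $\log(t/t')\ge(t-t')/t$. ∎

### B.3 Proof of Proposition 2.6

Write $Y_1=Y'+Y''$ as in Definition 2.5, and let $R_b=\mathbb EY_b^p\ge1$. Whenever a quantity below is said to be large or small, this is arranged by increasing $C_1$, since $m\ge\theta m\ge C_1$.

**Choice of $K$.** Let $\Lambda(q)=\log\mathbb E(Y')^q$, a convex function. We have $1-\epsilon\le\mathbb EY'\le1$ and $\mathbb E(Y')^3\le8$. Also, $y^q(1+\log^2y)\le C(1+y^3)$ for $q\in[3/2,5/2]$. Hence $|\Lambda'|,\Lambda''\le C_2$ on this interval, with $C_2$ absolute. Set $\tau=\gamma/(4C_2+2)$ and $c_1=\tau^2/2$, so that $\theta\le\tau\le1/2$. Define
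$$a=\frac{\Lambda(2+\tau)-\Lambda(2)}\tau+\tau,\qquad K=e^{ma},\qquad V=e^{m\Lambda(2)},\qquad v=V/K^2 .$$

By convexity and Jensen's inequality, $a-\tau\ge\Lambda(2)-\Lambda(1)\ge\Lambda(1)\ge-2\epsilon$. Thus
$$e^{\tau m-1}\le K\le e^{(C_2+1)m},$$
and $K$ is large. The bound on $\Lambda''$ gives
$$a\le\frac{\Lambda(2)-\Lambda(p)}\theta+C_2(\tau+\theta)+\tau\le\frac{\Lambda(2)-\Lambda(p)}\theta+\frac\gamma2 .$$
Minkowski's inequality gives $e^{m\Lambda(p)}\ge R_1^m(1-\epsilon)^{2m}\ge R_1^m/16$. Therefore $VK^{-\theta}\ge e^{-\gamma\theta m/2}R_1^m/16$. Using $R_0=e^{-g}R_1$ and $g\ge\gamma\theta$, we obtain
$$R_1^mK^{-p}\le16e^{\theta m}v,\qquad R_0^mK^{-p}\le16e^{-gm/2}v.\tag{5}$$
The second inequality implies $V\ge e^{\gamma\theta m/2}/16$, so we may assume $V\ge16$.

**Moments of one factor.** Let $W_b$ be the product of $m$ independent copies of $Y_b$. Let $W'$ be the product of the corresponding copies of $Y'$, and let $W''=W_1-W'\ge0$. Telescoping gives $\|W''\|_p\le m\epsilon R_1^{m/p}$. By (5) and the definition of $a$,
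$$\mathbb E(W'/K)^2=v,\qquad\mathbb E(W''/K)^p\le\xi_1v,\qquad\mathbb E(W'/K)^{2+\tau}=\xi_2v,\tag{6}$$
where $\xi_1=16e^{\theta m}(m\epsilon)^p\le1$ and $\xi_2=e^{-\tau^2m}\le1/4$. Since $\mathbb E(W'/K)\le1/K$, Hölder's inequality gives $v^{1+\tau}\le K^{-\tau}\xi_2v$. Hence $v\le1/K$ is small.

Put $u_b=(W_b-1)/K$, so that $u_b\ge-1$ and $\mathbb Eu_b=0$. We need four estimates.

First, $\phi_1(t)\ge t^2-t^{2+\tau}$ and $W'/K\le|u_1|+1/K$. Hence
$$\tfrac34v\le\mathbb E\phi_1(W'/K)\le4\,\mathbb E\phi_1(|u_1|)+4v/V,$$
which gives
$$\mathbb E\phi_1(|u_1|)\ge v/8.\tag{7}$$

Second, $|u_1|\le(W'+W''+1)/K$ and $\phi_p(3t)\le9\phi_p(t)$. Hence
$$\mathbb E\phi_p(|u_1|)\le9(v+\xi_1v+v/V)\le27v.\tag{8}$$

Third, if $u_1>1$, then $\max(W',W'')>K/2$ and $1+u_1\le4\max(W',W'')/K$. Since $2+\tau-p\le1$, we have $t^p\le2t^{2+\tau}$ for $t>1/2$. Then (6) gives
$$\mathbb E[(1+u_1)^p;u_1>1]\le32(\xi_1+\xi_2)v.\tag{9}$$

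Fourth, by (5),
$$\mathbb E|u_0|^p\le2R_0^mK^{-p}\le32e^{-gm/2}v.\tag{10}$$

**Choice of $M$.** Let $c_3$ be a small absolute constant and set $M=\lceil c_3/v\rceil$. Since $v$ is small, $c_3\le Mv\le2c_3$. Also $M\le K^2\le e^{C_1m}$.

By (2) and (10), $\mathbb EZ_0^p\le\exp(Cc_3e^{-gm/2})\le1+e^{-gm/2}$.

By (2) and (7), $\mathbb E\sqrt{Z_1}\le e^{-cc_3}$. This gives $h(Z_1)\ge\delta$ with an absolute $\delta\in(0,1/4)$.

Finally, let $Z'$ equal $Z_1$ when all $M$ copies of $u_1$ are at most $1$, and equal $0$ otherwise. Let $Z''=Z_1-Z'$. Since $\mathbb E[u_1;u_1\le1]\le0$, (8) gives
$$\mathbb E(Z')^3=\mathbb E[(1+u_1)^3;u_1\le1]^M\le(1+108v)^M\le2 .$$
By a union bound, independence, (2), (8) and (9),
$$\mathbb E(Z'')^p\le M\cdot32(\xi_1+\xi_2)v\cdot(1+Cv)^M\le\xi_1+\xi_2 .$$
Hence $\|Z''\|_p\le\xi_1^{1/p}+\xi_2^{1/p}\le16me^{\theta m}\epsilon+e^{-c_1m}$. ∎

### B.4 Proof of Theorem 2.1

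Let $\delta$ be the constant of Proposition 2.6.

**Lemma B.1.** *There is a scheme of degree at least $k$ and length at most $\exp(C(\log k)^2\log\log k)$ whose profiles satisfy $h(Z_1)\ge\delta$ and $\mathbb EZ_0^p\le1+\delta/10$ for some $p\in[3/2,2)$.*

*Proof.* Take $\gamma\le\delta/2$ and $\eta_0$ from Proposition 2.4, and then $c_1,C_1$ from Proposition 2.6. Enlarge $C_1$ so that $e^{-\gamma C_1/2}\le\delta/2$. All these constants are now absolute. Set
$$L=\lceil\log_2(k+1)\rceil,\qquad m=\lceil C_4L\log L\rceil,\qquad\theta=C_1/m,\qquad\epsilon_l=(C_3m)^{2l}e^{-c_2m},$$
where $c_2=\min(c_1,\delta/8)$ and $C_3$ is a large absolute constant. Choosing $C_4$ large after $C_3$ ensures $\theta\le c_1$, $\epsilon_L\le1$ and $e^{-\delta m/4}\le\min(\eta_0,\delta/10)$.

For $0\le l\le L$ we construct a scheme of degree $2^l-1$ such that
$$\mathbb EZ_0^p\le1+e^{-\delta m/4},\qquad h(Z_1)\ge\delta,\qquad Z_1\text{ is }\epsilon_l\text{-tame}.\tag{11}$$

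For $l=0$, the polynomial $Q$ is constant. Use a constant map whose value is a uniform bit if $Q=0$ and is zero if $Q=1$. Then $Z_0=1$ and $Z_1$ is uniform on $\{0,2\}$, so (11) holds.

Suppose that (11) holds for some $l<L$. By (3), $h(Z_0)\le\eta_0$. Splitting $Z_0$ according to whether $Z_0\le2$ shows, again by (3), that $Z_0$ is $Ce^{-c_2m}$-tame. Tameness also gives $\mathbb EZ_1^p\le9$. Apply the doubling. By Minkowski's inequality, $Y_1$ is $C\epsilon_l$-tame, and Proposition 2.4 gives $g\ge\gamma\theta$.

Now apply Proposition 2.6, which Lemma 2.3 realizes by a product, a dilution and another product. The resulting profiles satisfy $\mathbb EZ_0^p\le1+\delta/2$ and, by (3), $\mathbb EZ_1^p\ge1/(1-\delta)$. Their gap is therefore $g\ge\delta/2\ge\gamma\theta$. A second application gives the first two conditions of (11).

Since $\theta m=C_1$, each application replaces a tameness parameter $\epsilon$ by at most $Cm\epsilon+e^{-c_2m}$. The final parameter is at most $\epsilon_{l+1}\le1$. This also verifies the hypothesis on $\epsilon$ in both applications.

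Each round multiplies the length by at most $e^{Cm}$, because $k+1\le2^L\le e^m$. The final length is at most $e^{CmL}$. ∎

**Lemma B.2.** *There is $s\le\exp(C(\log k)^2\log\log k)$ such that every $Q$ admits a random affine map $A':\mathbb F_2^k\to\mathbb F_2^s$ with the following properties.*

- *If $Q(x)=0$, then $TV(A'(x),U)\le2^{-3k-8}$.*
- *If $Q(x)=1$, then with probability at least $0.99$, $A'(x)$ lies in a set $B_x$ with $U(B_x)\le2^{-10}$.*

*Proof.* Let $B$ be the concatenation of $t=\lceil Ck\rceil$ independent maps from Lemma B.1, and let $\ell$ be its length. Put $r=\lfloor\delta t\rfloor$. Let $H$ be a uniform $(\ell-r)\times\ell$ binary matrix, and set $A'(x)=(H,HB(x))$. This map is affine and has length at most $2\ell^2$. Let $W$ be the density of $B(x)$ relative to $U$.

If $Q(x)=0$, then $B(x)$ lies in $\{W>2^{r/2}\}$ with probability at most
$$2^{-r/4}\,\mathbb E_UW^p\le2^{-r/4}e^{\delta t/10}\le\tfrac12 .$$
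Conditioned on the complement, its atoms have mass at most $2^{1+r/2-\ell}$. Lemma A.1 gives $TV(A'(x),U)\le2^{1-r/4}e^{\delta t/10}$. This is at most $2^{-3k-8}$ for large $C$, since $\frac14\log2>\frac1{10}$.

If $Q(x)=1$, then $B(x)$ lies in $\{W\le2^{r+10}\}$ with probability at most
$$2^{r/2+5}\,\mathbb E_U\sqrt W\le2^{r/2+5}(1-\delta)^t\le0.01 .$$
The complement has at most $2^{\ell-r-10}$ points. Let $B_x$ consist of all pairs $(H,Hz)$ with $z$ in that complement. ∎

**Proof of Theorem 2.1:** Let $S=Q^{-1}(0)$, $N=2^k$ and $\xi=1/(8N)$. Let $\pi_x$ be the law of $A'(x)$ from Lemma B.2. For $x\in S$, define $O_x=\{z:\pi_x(z)>(1+\xi)U(z)\}$. Then
$$\pi_x(O_x)\le\frac{1+\xi}{\xi}\,TV(\pi_x,U)\le\frac1{16N^2}.$$
Let $A''$ be $A'$ conditioned on the event that $A'(x)\notin O_x$ for all $x\in S$. This event has probability at least $1-\xi/2$. For $x\in S$, the law $\pi_x''$ of $A''(x)$ thus satisfies $\pi''_x\le(1+2\xi)U$. Hence
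$$\chi_x=\frac{(1+2\xi)U-\pi''_x}{2\xi}$$
is a probability law.

For $x\in S$, define a random affine map $R_x(x')=z+H(x'+x)$, where $z\sim\chi_x$ and $H$ is an independent uniform $s\times k$ matrix. Then $R_x(x)\sim\chi_x$, while $R_x(x')$ is uniform for $x'\ne x$.

Let $A$ be the mixture that gives weight proportional to $1$ to $A''$ and weight proportional to $2\xi$ to each $R_x$. For $x\in S$, the law of $A(x)$ is
$$\frac{\pi''_x+2\xi\chi_x+2\xi(|S|-1)U}{1+2\xi|S|}=U .$$
For $x\notin S$, we have $\mathbb P(A(x)\in B_x)\ge\frac45(0.99-\xi/2)\ge0.7$. Hence $TV(A(x),U)\ge1/2$. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Proposition 3.1

For every $q$ there is a list of $6q$ nonzero vectors in $\mathbb F_2^q$ such that each nonzero vector has inner product $1$ with at least a quarter of the list. Indeed, by Hoeffding's inequality and a union bound, a random list fails with probability at most $2^qe^{-6q/8}<1$. Fix such lists $\mathcal C$ in $\mathbb F_2^{sk}$ and $\mathcal B$ in $\mathbb F_2^k$, counted with multiplicity. Set
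$$I=\mathcal C\times\mathcal B\times\mathbb F_2,\qquad J_x=\{(c,b,e)\in I:e=b^\top x\}.$$

View each column of a matrix $G\in\mathbb F_2^{sk\times k}$ as $k$ blocks of length $s$. Let $\operatorname{tr}G\in\mathbb F_2^s$ be the sum over $i$ of the $i$-th block of the $i$-th column.

Given $Q$, draw $A(x)=A_0+\sum_ix_iA_i$ from Theorem 2.1, and stack $A_1,\dots,A_k$ into a vector $a\in\mathbb F_2^{sk}$. Draw $G$ uniformly subject to $\operatorname{tr}G=A_0$. Let $\mu_Q$ be the law of
$$X_{(c,b,e)}=c^\top(Gb+ea).$$

A nonzero linear functional that vanishes on $\ker\operatorname{tr}$ has the form $w^\top\operatorname{tr}G$, and its coefficient matrix has rank $k\ge2$. The functional $c^\top Gb$ has rank one, so it does not vanish on this kernel. This proves item 1.

Put $G_x=G+ax^\top$. Given $A$, this matrix is uniform subject to $\operatorname{tr}G_x=A(x)$. Hence $TV(G_x,U)=TV(A(x),U)$. Moreover, $X_{J_x}=(c^\top G_xb)_{c,b}$. Let $\rho_x$ be the law of this vector when $G_x$ is uniform. Item 2 follows.

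A nonzero matrix $D$ has $Db\neq0$ for at least a quarter of $\mathcal B$. It therefore has $c^\top Db=1$ for at least $|J_x|/16=|I|/32$ pairs. Distinct matrices thus give vectors at Hamming distance at least $|I|/32$. If $Q(x)=1$, then under any coupling the two vectors differ with probability at least $1/2$. This proves item 3. ∎

### C.2 Proof of Proposition 3.2

We first show that marginal constraints can enforce an arbitrary relation.

**Lemma C.1.** *Let $V_1,\dots,V_t$ be finite-valued variables with prescribed individual laws, and let $\mathcal R$ be a nonempty set of joint values. One can add $t+2$ finite-valued variables and specify $t+1$ constraints, which cover all variables and of which the $i$-th contains $V_i$ for $i\le t$, such that the following holds. A law of $V$ extends to a joint law satisfying the constraints if and only if it has the prescribed individual laws and is supported on $\mathcal R$.*

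*Proof.* Identify the alphabet of $V_i$ with a cyclic group $\mathbb G_i$, and let $\mathbb G=\prod_i\mathbb G_i$. The first new variable is a key $\Xi=(\omega,\kappa_1,\dots,\kappa_t)$, where $\omega\in\mathbb G$ and $\kappa_i:\mathbb G\to\mathbb F_2$. The others are the messages
$$T_i=\big(V_i+\omega_i,\ \kappa_i|_{\{y:\,y_i=V_i+\omega_i\}}\big),\qquad T_0=\Big(\mathbb 1\{y-\omega\notin\mathcal R\}+\sum_i\kappa_i(y)\Big)_{y\in\mathbb G}.$$
The $i$-th constraint prescribes for $(V_i,\Xi,T_i,T_0)$ the law obtained when $V_i$ has its prescribed law and $\Xi$ is uniform and independent of it.

Fix $V\in\mathcal R$ and let $\Xi$ be uniform. Then $y^*=V+\omega$ is uniform. Given $y^*$, the values of the $\kappa_i$ revealed in the $T_i$ are independent uniform bits. For each $y\ne y^*$, some $\kappa_i(y)$ is not revealed, so the entries $T_0(y)$ with $y\neq y^*$ are further independent uniform bits. Finally,
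$$T_0(y^*)=\sum_i\kappa_i(y^*).\tag{12}$$
Thus the law of $(T_0,\dots,T_t)$ is the same for all $V\in\mathcal R$. The last constraint prescribes this law.

Any law on $\mathcal R$ with the prescribed individual laws extends by drawing an independent key. Conversely, under any joint law satisfying the constraints, the messages are almost surely the stated functions of $(V,\Xi)$, and (12) holds almost surely. Hence $V=y^*-\omega\in\mathcal R$. ∎

**Proof of Proposition 3.2:** We use the following base variables:

- the bits $X_i$ for $i\in I$, and $b_1,b_2\in\mathbb Z_{2N}$;
- functions $E_{j,e}:\mathbb F_2^k\to\mathbb F_2$ for $1\le j\le k$ and $e\in\mathbb F_2$, each counted as one variable;
- one variable $\Theta=(\Theta_Q)_Q$, with a component in $\mathbb F_2^I$ for every Boolean function $Q$.

The prescribed law of $\Theta$ is $\bigotimes_Q\mu_Q$, and all other individual laws are uniform. Define $Q_E(x)=\sum_jE_{j,x_j}(x)$. Let $\mathcal G$ consist of the constraints of Lemma C.1 for the relation
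$$X=\Theta_{Q_E},\qquad b_1-b_2=|Q_E^{-1}(0)|.\tag{13}$$

Constraint $x$ involves $X_{J_x}$ and $(E_{j,x_j})_j$. It prescribes that these two groups are independent, that the first has law $\rho_x$, and that the second is uniform subject to $Q_E(x)=0$. Item 1 and the bounds on the numbers of variables and constraints are immediate.

For item 2, draw $E$ uniformly subject to $Q_E=Q_S$. Draw $\Theta$ and $b_2$ independently from their prescribed laws, and define $X$ and $b_1$ by (13). Every base variable has its prescribed law, by Proposition 3.1(1) and because $k\ge2$. Lemma C.1 therefore extends this law to one satisfying $\mathcal G$.

Now fix $x\in S$. The equations $Q_E(x')=Q_S(x')$ for different $x'$ involve disjoint sets of bits. For $x'\ne x$, the equation involves a bit outside $(E_{j,x_j})_j$. Thus $(E_{j,x_j})_j$ is uniform subject only to $Q_E(x)=0$. It is independent of $X=\Theta_{Q_S}$, and $X_{J_x}\sim\rho_x$ by Proposition 3.1(2). So constraint $x$ holds.

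For item 3, Lemma C.1 gives (13) almost surely, and the constraints in $S$ force $Q_E$ to vanish on $S$. Hence $b_1-b_2\in\{|S|,\dots,N\}$, and the value $|S|$ occurs only when $Q_E=Q_S$. If it occurs almost surely, then $X=\Theta_{Q_S}\sim\mu_{Q_S}$. ∎

## D PROOF OF THEOREM 4.1

Let $k=\lceil\log_2(2n)\rceil$, so that $N\ge2n$, and apply Propositions 3.1 and 3.2. We use one coordinate for each variable and two further coordinates. For large $C_0$ there are at most $d$ of these, and all remaining coordinates are set to zero. Note that $|I|$ and $|\mathcal G|$ are $n^{o(1)}$.

**The population.** Put $r=(2|I|)^{-1/2}$ and $\zeta=2^{-24}$. Represent $X_i$ by the real number $r(-1)^{X_i}$, and call these the *main coordinates*. Represent the values of every other variable by distinct real numbers, small enough that these coordinates together always have norm at most $\zeta$.

For a constraint $a$, let $\nu_a$ be the law of the vector whose constrained coordinates have the prescribed law and whose other coordinates vanish. We make one modification. For $j=1,2$, the two further coordinates of $\nu_{g_j}$ equal
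$$\eta\big(\cos(\pi b_j/N),\ \sin(\pi b_j/N)\big),$$
where $\eta\in(0,\zeta]$ is chosen below. All these measures lie in $\mathcal P(\Omega)$. Let $P$ give mass $1/(2N)$ to each $\nu_x$ and mass $1/(2|\mathcal G|)$ to each $\nu_g$.

Let $\lambda_a$ be the sample frequency of the label $a$, and let $S=\{x:\lambda_x>0\}$. Then $|S|\le N/2$. For $i\in I$, let $q_i$ and $\hat q_i$ be the population and sample frequencies of the constraints that involve $X_i$. Put $\beta=2^{-10}$. Call $\lambda$ *good* if $\lambda_g>0$ for all $g\in\mathcal G$ and $\hat q_i\ge q_i-\beta$ for all $i\in I$. By a union bound and Hoeffding's inequality, for large $n$ this fails with probability at most
$$|\mathcal G|\,e^{-n/(2|\mathcal G|)}+|I|\,e^{-2n\beta^2}\le1/n .$$

**The empirical barycenters.** Fix a good $\lambda$, and consider a coupling $(Y_a)$ of the sampled measures. For a pair $a,a'$, a coordinate used by at most one of the two contributes to (4) an amount that does not depend on the coupling. Up to such terms, (4) equals
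$$D+4\eta^2\lambda_{g_1}\lambda_{g_2}\,\mathbb E\sin^2\frac{\pi(b_1-b_2)}{2N}.\tag{14}$$
Here $b_j$ is read from $Y_{g_j}$, and $D\ge0$ is the contribution of variables shared by pairs of constraints. We have $D=0$ exactly when all copies of each variable agree almost surely, that is, when the coupling comes from a joint law satisfying $S\cup\mathcal G$. Such a coupling exists by Proposition 3.2(2).

The couplings form a polytope on which (14) is linear. Neither the polytope nor $D$ depends on $\eta$, and there are finitely many good $\lambda$. Choose $\eta$ so that $4\eta^2$ is smaller than every positive value of $D$ at a vertex, over all good $\lambda$. Then every optimal vertex has $D=0$, and hence so does every optimal coupling.

An optimal coupling therefore minimizes the second term of (14) among couplings with $D=0$. The function $t\mapsto\sin^2(\pi t/(2N))$ is strictly increasing on $[0,N]$. By items 2 and 3 of Proposition 3.2, $b_1-b_2=|S|$ almost surely, and so $X\sim\mu_{Q_S}$. By Lemma A.2, the projection $\bar\mu$ of any empirical barycenter onto the main coordinates is the law of
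$$\big(\hat q_i\,r(-1)^{X_i}\big)_{i\in I},\qquad X\sim\mu_{Q_S}.\tag{15}$$

**The excess risk.** Let $\mu^\circ$ be defined by (15) with $X\sim\mu_0$ instead. Let $\bar\nu_a$ be the projection of $\nu_a$ onto the main coordinates, and let $\bar F=\sum_aP(a)W_2^2(\cdot,\bar\nu_a)$. Write $I_a\subset I$ for the set of main coordinates used by $a$.

For any law of $X$, the squared $W_2$ distance from the law of the vector in (15) to $\bar\nu_a$ equals
$$r^2\sum_{i\notin I_a}\hat q_i^2+r^2\sum_{i\in I_a}(1-\hat q_i)^2+4r^2\min\mathbb E\sum_{i\in I_a}\hat q_i\mathbb 1\{X_i\ne X_i'\}.\tag{16}$$
The minimum is over couplings of $X$ with a vector $X'$ whose law on $I_a$ is the one prescribed by $a$. For $X\sim\mu_0$ it vanishes for every $a$, by Proposition 3.2(2) with $S=\mathbb F_2^k$.

Let $I_-=\{i:\hat q_i<\beta\}$. For $X\sim\mu_{Q_S}$ and $a=x\notin S$, Proposition 3.1(3) shows that the minimum in (16) is at least $\beta(|I|/64-|J_x\cap I_-|)$. Since $\lambda$ is good,
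$$\sum_x\frac{|J_x\cap I_-|}{2N}\le\sum_{i\in I_-}q_i\le2\beta|I|.$$
The labels $x\notin S$ have total $P$-mass at least $1/4$. Therefore
$$\bar F(\bar\mu)-\bar F(\mu^\circ)\ge4r^2\beta\Big(\frac{|I|}{256}-2\beta|I|\Big)=2^{-18}.$$
Projection moves $\hat\mu_n$ and each $\nu_a$ by at most $2\zeta$ in $W_2$, and $W_2^2$ is $4$-Lipschitz in each argument. Hence, for every good $\lambda$ and every empirical barycenter,
$$\mathcal E_P(\hat\mu_n)\ge F_P(\hat\mu_n)-F_P(\mu^\circ)\ge2^{-18}-24\zeta\ge2^{-19}.\tag{17}$$

**Smoothing.** Choose measures $\nu_a^{(j)}$ with smooth positive densities on $\Omega$ that converge to $\nu_a$ in $W_2$ as $j\to\infty$. Let $P^{(j)}$ give them the same masses as $P$. By Lemma A.2, the population and empirical barycenters of $P^{(j)}$ are unique.

As $j\to\infty$, the population risk and each empirical risk converge uniformly on the compact space $\mathcal P(\Omega)$. For a fixed good $\lambda$, every limit point of the new empirical barycenters is therefore an empirical barycenter of the original measures. By (17), the new excess risks have limit inferior at least $2^{-19}$. There are finitely many good $\lambda$, so for one sufficiently large $j$ the excess risk is at least $2^{-20}$ for all of them.

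The population $P^{(j)}$ thus satisfies the first inequality of the theorem. The second follows because its risk is $4$-Lipschitz for $W_2$. ∎
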